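\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\bf E}}
\def\V{{\bf Var}}
\def\de{{\rm d}}
\def\I{{\bf 1}}
\def\G{{\cal N}}

\numberwithin{equation}{section}
\title{A short proof of efficiency for the discretely observed telegraph process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process, driven by a Poisson process $N$ of unknown rate $\lambda$, is sampled at the times $i\Delta_n$, $i=0,\ldots,n$, where $\Delta_n\to0$ and $T=n\Delta_n\to\infty$. Iacus and Yoshida found an explicit estimator $\hat\lambda_n$ which is consistent, asymptotically normal and efficient, however slowly $\Delta_n$ decreases. We give a simpler proof of their theorem. Chebyshev's inequality shows that $\hat\lambda_n=N(T)/T+O_p(n^{-1/2})$, so $\hat\lambda_n$ inherits all three properties from the continuous time estimator $N(T)/T$. No limit theorem for triangular arrays is needed. A similar comparison gives their results on the two moment type estimators without Bessel functions.

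\medskip
\noindent{\bf key words:} telegraph process, high frequency sampling, Poisson process, asymptotic efficiency.
\end{abstract}

\section{Introduction}
The telegraph process of Goldstein (1951) and Kac (1974) is the position
\begin{equation}
X(t)=V(0)\int_0^t(-1)^{N(s)}\de s,\qquad t\ge0,
\end{equation}
of a particle which travels at a known speed $v>0$ and turns back at each event of a Poisson process $N$ of rate $\lambda>0$. Here $V(0)$ is uniform on $\{-v,v\}$ and independent of $N$. An observer of the whole path on $[0,T]$ can count the turns, and $N(T)/T$ is then an efficient estimator of $\lambda$, with asymptotic variance $\lambda$ (see Kutoyants, 1998). We suppose instead that only the positions at the times $t_i=i\Delta_n$, $i=0,\ldots,n$, are recorded.

For fixed $T=n\Delta_n$, De Gregorio and Iacus (2008) introduced a least squares estimator and a pseudo-likelihood estimator, and showed that the second tends to $N(T)/T$. Iacus and Yoshida (2009) studied the scheme
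\begin{equation}\label{scheme}
\Delta_n\to0,\qquad T=n\Delta_n\to\infty .
\end{equation}
Their main result, Theorem 4.1 in the arXiv version whose numbering we follow, says that an estimator $\hat\lambda_n$ based on the number of sampling intervals without a turn is efficient under \eqref{scheme} alone. They first apply Lindeberg's theorem to a biased auxiliary statistic, and then use the $\delta$-method with a transformation that depends on $n$. De Gregorio (2007) followed the same steps for planar random flights, and De Gregorio and Iacus (2007) applied the theorem to a change point problem. We are not aware of a different proof.

Our purpose is to obtain this theorem directly from the relation
$$
\hat\lambda_n=\frac{N(T)}{T}+O_p(n^{-1/2}),
$$
which takes two variances and Chebyshev's inequality. The only limit law left in the argument is the normal approximation of the Poisson distribution, that is, the continuous time result itself.

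The ingredients have a history. The estimator is the one used for dilution assays (see Fisher, 1922). It is also the ``linear counting'' rule of Whang {\it et al.} (1990), who use it to recover a fixed number $na$ of items thrown into $n$ cells. Their approximate variance $n(e^a-1-a)$ is the closest antecedent of the exact formula \eqref{var} below. Comparing a statistic in mean square with a simpler linear one is the projection method of H\'ajek (1968). What is offered here is the use of this comparison to shorten the proofs.

Section \ref{sec2} collects the elementary facts we need. Section \ref{sec3} treats the moment type estimators. Section \ref{sec4} proves the main theorem and does not depend on Section \ref{sec3}.

\section{Increments of the telegraph process}\label{sec2}
Let $\lambda_0>0$ be the true rate and put
$$
a=\lambda_0\Delta_n,\qquad \eta_i=X(t_i)-X(t_{i-1}),\qquad \nu_i=N(t_i)-N(t_{i-1}).
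$$
The unobserved counts $\nu_1,\ldots,\nu_n$ are independent Poisson variables of mean $a$. A bar denotes the average over $i=1,\ldots,n$, so that $\bar\nu/\Delta_n=N(T)/T$. The absolute increment
\begin{equation}\label{eta}
|\eta_i|=v\left|\int_{t_{i-1}}^{t_i}(-1)^{N(s)-N(t_{i-1})}\de s\right|
\end{equation}
depends only on the Poisson events in $(t_{i-1},t_i]$. It is at most $v\Delta_n$, with equality exactly when the integrand does not change sign inside the interval. Hence, almost surely,
\begin{equation}\label{empty}
|\eta_i|=v\Delta_n\quad\Longleftrightarrow\quad\nu_i=0 .
\end{equation}
We also recall the classical fact that, as $T\to\infty$,
\begin{equation}\label{clt}
\sqrt T\left(\frac{N(T)}{T}-\lambda_0\right)\overset{d}{\to}\G(0,\lambda_0).
\end{equation}
Indeed, the characteristic function of the left side is
$$
\exp\left\{\lambda_0T\left(e^{{\rm i}x/\sqrt T}-1-{\rm i}x/\sqrt T\right)\right\}\to e^{-\lambda_0x^2/2}.
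$$

\begin{remark}\label{rem:cp}\rm
In Section \ref{sec3} only, we use the weighted form of \eqref{clt}. Let $S_T$ be the sum of $N(T)$ independent copies of a bounded variable $J$, all independent of $N$. Then $(S_T-\E S_T)/\sqrt T\overset{d}{\to}\G(0,\lambda_0\E J^2)$, because the exponent above becomes $\lambda_0T\,\E(e^{{\rm i}xJ/\sqrt T}-1-{\rm i}xJ/\sqrt T)$.
\end{remark}

\section{The moment type estimators of $\lambda$}\label{sec3}
Consider the variables
$$
Y_i=\frac32\left(1-\frac{\eta_i^2}{v^2\Delta_n^2}\right)\in\left[0,\frac32\right].
$$
Squaring \eqref{eta} and using $\E(-1)^{N(s)-N(r)}=e^{-2\lambda_0|s-r|}$, we get
$$
\E Y_i=h(a),\qquad h(x)=\frac32\int_0^1\!\!\int_0^1\left(1-e^{-2x|s-r|}\right)\de s\,\de r .
$$
The function $h$ is smooth and maps $[0,\infty)$ onto $[0,3/2)$, with $h'>0$, $h(0)=0$ and $h'(0)=1$. The moment type estimator $\check\lambda_n$, which is the least squares estimator of De Gregorio and Iacus (2008), matches the mean of the $\eta_i^2$ with its expectation. The explicit estimator $\lambda_n^*$ of Iacus and Yoshida (2009) replaces $h$ by its tangent at the origin. Thus, with $h^{-1}(3/2)=\infty$,
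$$
\check\lambda_n=\frac{h^{-1}(\bar Y)}{\Delta_n},\qquad \lambda_n^*=\frac{\bar Y}{\Delta_n}.
$$

\begin{theorem}[Iacus and Yoshida, Theorems 3.1 and 3.2]
Under \eqref{scheme}, both estimators are consistent and
$$
\sqrt T(\check\lambda_n-\lambda_0)\overset{d}{\to}\G\left(0,\tfrac65\lambda_0\right).
$$
If also $n\Delta_n^3\to0$, then $\sqrt T(\lambda_n^*-\lambda_0)$ has the same limit.
\end{theorem}
\begin{proof}
If the $i$-th interval contains a single event, at time $t_{i-1}+r\Delta_n$, then $|\eta_i|=v\Delta_n|2r-1|$ and $Y_i=6r(1-r)$. Give every event the weight $6r(1-r)$, where $r$ is its relative position in its interval, and let $C_i$ be the total weight in the $i$-th interval. Then $Y_i=C_i$ when $\nu_i\le1$, and both variables always lie in $[0,3\nu_i/2]$. Since $k^2\le2k(k-1)$ for $k\ge2$,
$$
\E(Y_i-C_i)^2\le\tfrac92\,\E\,\nu_i(\nu_i-1)=\tfrac92a^2 .
$$
By independence, the variance of $T^{-1/2}\sum_i(Y_i-C_i)$ is at most $\frac92\lambda_0^2\Delta_n\to0$.

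Given the counts, the relative positions of the events are independent and uniform on $[0,1]$. So $\sum_iC_i$ has the law of $S_T$ in Remark \ref{rem:cp}, with $J=6U(1-U)$ and $U$ uniform. As $\E J^2=6/5$, it follows that
$$
W_n=\frac1{\sqrt T}\sum_{i=1}^n(Y_i-\E Y_i)=\sqrt T\,\frac{\bar Y-h(a)}{\Delta_n}\overset{d}{\to}\G\left(0,\tfrac65\lambda_0\right).
$$
In particular $\bar Y\to0$ in probability. The mean value theorem for $h^{-1}$ and the expansion $h(a)=a+O(a^2)$ now give, respectively,
$$
\sqrt T(\check\lambda_n-\lambda_0)=(1+o_p(1))W_n,\qquad
\sqrt T(\lambda_n^*-\lambda_0)=W_n+O(\sqrt T\Delta_n).
$$
Division by $\sqrt T$ proves consistency. The limit laws follow because $T\Delta_n^2=n\Delta_n^3$.
\end{proof}

\section{The asymptotically efficient estimator}\label{sec4}
The efficient estimator of Iacus and Yoshida (2009) is
\begin{equation}\label{est}
\hat\lambda_n=-\frac1{\Delta_n}\log\left(1-\frac1n\sum_{i=1}^n\I_{\{|\eta_i|<v\Delta_n\}}\right).
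\end{equation}
It may be given any value when the argument of the logarithm vanishes. The proof shows that this event has probability tending to zero.

\begin{theorem}\label{main}
Under \eqref{scheme}, for every $\lambda_0>0$,
\begin{equation}\label{equiv}
\hat\lambda_n=\frac{N(T)}{T}+O_p(n^{-1/2}).
\end{equation}
Consequently (Iacus and Yoshida, Theorem 4.1), $\hat\lambda_n$ is consistent, asymptotically normal and asymptotically efficient:
\begin{equation}\label{limit}
\sqrt{n\Delta_n}\,(\hat\lambda_n-\lambda_0)\overset{d}{\to}\G(0,\lambda_0).
\end{equation}
\end{theorem}
\begin{proof}
Let $Z_i=e^a\I_{\{\nu_i=0\}}$. Then $\E Z_i=1$, $\E Z_i^2=e^a$ and $Z_i\nu_i=0$. Hence ${\rm Cov}(Z_i,\nu_i)=-a$ and
\begin{equation}\label{var}
\V(Z_i)=e^a-1=O(\Delta_n),\qquad \V(Z_i+\nu_i)=e^a-1-a=O(\Delta_n^2).
\end{equation}
By independence and Chebyshev's inequality,
$$
(\bar Z-1)^2=O_p(\Delta_n/n),\qquad \bar Z+\bar\nu=1+a+O_p(\Delta_n/\sqrt n).
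$$
In particular $\bar Z\ge1/2$ with probability tending to one. For $z\ge1/2$ we have $|\log z-(z-1)|\le2(z-1)^2$, because $1-1/z\le\log z\le z-1$. By \eqref{empty}, the argument of the logarithm in \eqref{est} is $e^{-a}\bar Z$, so
$$
\Delta_n\hat\lambda_n=a-\log\bar Z=a+1-\bar Z+O_p(\Delta_n/n)=\bar\nu+O_p(\Delta_n/\sqrt n).
$$
Dividing by $\Delta_n$ gives \eqref{equiv}. Since $\sqrt{T/n}=\sqrt{\Delta_n}\to0$, the estimator differs from the efficient estimator $N(T)/T$ by $o_p(T^{-1/2})$. Thus \eqref{clt} gives \eqref{limit}, and with it consistency.
\end{proof}

\begin{remark}\rm
Simply discarding the intervals with several turns would not give the full theorem. The number of nonempty intervals falls short of $N(T)$ by $n(a-1+e^{-a})\sim na^2/2$ on average, and this is $o(\sqrt T)$ only if $n\Delta_n^3\to0$. In the proof above the factor $e^a$ makes the centering exact, so no bias has to be expanded. The variable $1+a-\nu_i$ is the least squares linear approximation of $Z_i$, and $e^a-1-a$ is the residual variance.
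\end{remark}

\begin{remark}\rm
The only property of the motion used is \eqref{empty}. The same proof therefore gives Theorem 3.2 of De Gregorio (2007) on planar random flights.
\end{remark}

\subsection{The minimum variance}
Iacus and Yoshida take from the continuous time theory the fact that $\lambda_0$ is the smallest possible asymptotic variance, so the proof of their theorem is complete. To leave nothing quoted, we add a precise form of this classical fact, proved by the argument of Hammersley (1950) and Chapman and Robbins (1951).

Write $\lambda_{n,u}=\lambda_0+u/\sqrt T$. As in H\'ajek (1970), call a sequence of estimators $\theta_n$ {\it regular with limit $W$} if, for every real $u$, $\sqrt T(\theta_n-\lambda_{n,u})\overset{d}{\to}W$ when the rate is $\lambda_{n,u}$.

\begin{theorem}
Under \eqref{scheme}, $\hat\lambda_n$ is regular with limit $\G(0,\lambda_0)$. The limit $W$ of any regular sequence of estimators has variance at least $\lambda_0$, even if the estimators use the whole path on $[0,T]$.
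\end{theorem}
\begin{proof}
The proofs of \eqref{clt} and \eqref{equiv} are unchanged when the rate is $\lambda_{n,u}\to\lambda_0$, with $a=\lambda_{n,u}\Delta_n$ and centering at $\lambda_{n,u}$. This is the first claim.

For the second we may assume $\E W^2<\infty$. Given $N(T)$, the law of the path on $[0,T]$ does not involve the rate. The likelihood ratio of $\lambda_{n,u}$ to $\lambda_0$ is therefore $L=(\lambda_{n,u}/\lambda_0)^{N(T)}e^{-u\sqrt T}$, and the Poisson generating function gives $\E(L-1)^2=e^{u^2/\lambda_0}-1$ under $\lambda_0$. For $g$ bounded and continuous, apply the Cauchy--Schwarz inequality to $\E\{(L-1)\,g(\sqrt T(\theta_n-\lambda_0))\}$ and let $n\to\infty$. By regularity,
$$
\{\E g(W+u)-\E g(W)\}^2\le(e^{u^2/\lambda_0}-1)\,\E g(W)^2 .
$$
Take for $g(x)$ the function $x-\E W$ truncated at $\pm M$. As $M\to\infty$, dominated convergence gives $u^2\le(e^{u^2/\lambda_0}-1)\V(W)$. Letting $u\to0$, we obtain $\V(W)\ge\lambda_0$.
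\end{proof}

\section{Conclusion}
The estimator $\hat\lambda_n$ is efficient because it reproduces $N(T)/T$ up to $O_p(n^{-1/2})$, while the error of $N(T)/T$ is of order $T^{-1/2}$. The condition $\Delta_n\to0$ says precisely that the first order is negligible beside the second. The moment type estimators count each turn with a random weight $6U(1-U)$ instead of $1$, and the second moment of this weight is the factor $6/5$ in their variance.

\end{document}
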